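# COMPLEXITY MEASURES OF SIGN MATRICES THAT ARE SIMPLE MODULO TWO

Claude

*Autonomous unpublished manuscript*

The rank, the $\gamma_2$ norm, the margin complexity and the sign rank of a sign matrix can be very far apart. We prove that all four are polynomially equivalent, independently of the size of the matrix, when the columns are given by polynomials of bounded degree over $\mathbb F_2$. The main step is a converse to $\gamma_2^2\le\operatorname{rank}$: in degree $t$ the rank is at most $\gamma_2^{7t}$, and this exponent is optimal up to a constant factor.

## 1. Introduction

When two measures of complexity disagree, what is responsible? Linial, Mendelson, Schechtman and Shraibman [10] compared four parameters of a sign matrix: the rank, the factorization norm $\gamma_2$, the margin complexity $mc$ and the sign rank $d$. These satisfy

$$\operatorname{rank}(A)\ge\gamma_2^2(A)\ge mc^2(A),\qquad \operatorname{rank}(A)\ge d(A),\tag{1}$$

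and $d(A)=O(mc^2(A)\log N)$ for matrices of order $N$. Table 1 shows that none of these inequalities can be reversed, even up to a polynomial.

| matrix of order $N$ | small | large |
|---|---|---|
| $2I-J$ [10] | $\gamma_2\le3$ | $\operatorname{rank}=N$ |
| majority matrix [10] | $mc\le\log N$ | $\gamma_2=\Omega(\sqrt N/\log N)$ |
| points and half-planes [8] | $d=3$ | $mc=N^{\Omega(1)}$ |

*Table 1. Gaps between the parameters*

All four parameters regard $A$ as a real matrix. But a sign matrix is also an object over $\mathbb F_2$, through $a_{xy}=(-1)^{P(x,y)}$, and it is often given in this form. A simple $P$ does not make the parameters small. For the Sylvester–Hadamard matrix $P$ is bilinear, and all four are at least $\sqrt N$. They do, however, agree up to a square. This suggests the question studied here.

*Can the four parameters be separated by a matrix that is simple modulo two?*

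We give "simple" two meanings. The first is low degree. We say that $A$ has *degree at most $t$* if its rows can be indexed by $\mathbb F_2^n$, with repetitions allowed, so that each column is $(-1)^{P(x)}$ for a polynomial $P$ of degree at most $t$. The number $n$ and the set of polynomials are arbitrary. The second meaning is low rank over $\mathbb F_2$.

Our results are as follows, where $t\ge1$ and $\operatorname{rank}(A)\ge 2$.

- If $A$ has degree at most $t$, then
$$\operatorname{rank}(A)\le\gamma_2(A)^{7t}.$$
The constant 7 cannot be replaced by anything below $1/\log_23$.

- For the same matrices,
$$\gamma_2(A)\le\min\{d(A),mc(A)\}^{2^t-1}.$$
Together with (1), **the four parameters are therefore polynomially equivalent in every fixed degree**.

- A function $f:\mathbb F_2^n\to\{\pm1\}$ of degree at most $t$ over $\mathbb F_2$ has at most $\|\hat f\|_1^{\,t}$ nonzero Fourier coefficients.

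- If $(J-A)/2$ has rank $k$ over $\mathbb F_2$ and $w=\log_2\gamma_2(A)$, then
$$\operatorname{rank}(A)\le(ek/w)^w.$$
This is tight up to a constant factor in the exponent. A similar upper bound holds in every characteristic.

- In fixed degree, the bounded-error quantum and the unbounded-error communication complexities are both $\Theta(\log\operatorname{rank}(A))$, and the log-rank conjecture holds.

The closest earlier work concerns *XOR matrices*, $a_{xy}=f(x+y)$, where Fourier analysis is available. For $f$ of degree $t\ge3$, the protocols of Tsang, Wong, Xie and Zhang [15] give
$$\log\operatorname{rank}(A)=O\big(2^{t^2/2}\log^{t-2}(1+\gamma_2(A))\big)\quad\text{and}\quad\log\operatorname{rank}(A)=O(t\,\gamma_2(A)).$$
We improve both bounds to the optimal $O(t\log\gamma_2(A))$, and we remove the XOR assumption. Zhang [17] gave efficient quantum protocols for XOR matrices of low degree. For a different class, the AND matrices, a collapse of several communication measures was recently proved in [3]. We know of no earlier polynomial bound on the rank in terms of the sign rank for all matrices of a fixed degree.

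The proofs start from two facts about a nonzero minor of $A$. It is small in absolute value if $\gamma_2$ is small, and it is divisible by a high power of 2 if the degree is small. Playing a real estimate of a determinant against a $p$-adic one is an old idea, familiar from Dwork's rationality criterion [5]. Here it gives a bound that involves the number of variables. Removing that dependence is the work of Section 4.

## 2. Definitions of the Complexity Measures

### 2.1. The four parameters

Logarithms are in base 2 unless indicated, and $\operatorname{rank}$ means rank over $\mathbb R$. For a real matrix $M$, the norm $\gamma_2(M)$ is the least value of $\max_{x,y}\|u_x\|\|v_y\|$ over Euclidean vectors with $m_{xy}=\langle u_x,v_y\rangle$.

A *realization* of a sign matrix $A$ consists of unit vectors with $a_{xy}\langle u_x,v_y\rangle>0$ for all $x,y$. The least dimension of a realization is $d(A)$. The least value of $1/\min_{x,y}|\langle u_x,v_y\rangle|$ over all realizations is $mc(A)$.

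Deleting or repeating rows and columns increases none of the four parameters. Taking tensor products of vectors shows that each of them is submultiplicative under tensor products and under entrywise products. The rank is multiplicative under tensor products.

The next lemma is standard (see e.g. [12]).

**Lemma 2.1.** *If $B$ is an $r\times r$ submatrix of $A$, then $|\det B|\le\gamma_2(A)^r$.*

**Proof.** By [10, Lemma 3.4], the arithmetic mean of the singular values of $B$ is at most $\gamma_2(B)$. Their geometric mean is $|\det B|^{1/r}$. ∎

### 2.2. A few words on polynomials

A *phase of degree at most $t$* is a function $(-1)^P$ on $\mathbb F_2^n$ with $\deg P\le t$. Two distinct such phases differ on at least a $2^{-t}$ fraction of the points.

When $A$ has degree at most $t$, we take its rows to be indexed by $\mathbb F_2^n$ and its columns to be such phases. It matters that all of $\mathbb F_2^n$ is used, since every sign matrix is a submatrix of a matrix of degree 1. The degree does not increase when we delete columns, compose the columns with an affine map, or take a tensor power.

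For $h\in\mathbb F_2^n$, the *derivative* of a phase $f$ is $f_h(x)=f(x)f(x+h)$. Let $A_h$ be the matrix whose columns are the derivatives of the columns of $A$. It has degree at most $t-1$. It is the entrywise product of $A$ with a row permutation of $A$, so each of its four parameters is at most the square of that of $A$.

## 3. Divisibility of Minors

### 3.1. The basic inequality

Identify $\mathbb F_2^n$ with $\{0,1\}^n\subset\mathbb Z^n$. Every integer-valued function on this set has a unique expansion $\sum_{S\subseteq[n]}c_Sx_S$ with integer coefficients, where $x_S=\prod_{i\in S}x_i$. The following observation underlies McEliece's divisibility theorem [13], and the same expansion is used in [16].

**Lemma 3.1.** *If $\sum_Sc_Sx_S$ is an integer combination of phases of degree at most $t$, then $2^{\lceil|S|/t\rceil}$ divides $c_S$ for every $S$.*

**Proof.** It suffices to treat one phase. We have $(-1)^P=\pm\prod_T(1-2x_T)$, where $T$ ranges over the nonconstant monomials of $P$. A product of $j$ of the terms $-2x_T$ equals $(-2)^jx_S$ for some $S$ with $|S|\le tj$. ∎

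**Lemma 3.2.** *Suppose that the rows of $A$ are labeled by some of the points of $\mathbb F_2^n$, and that its columns are restrictions of phases of degree at most $t$. Then for every $0<z\le1$,*
$$\operatorname{rank}(A)\le(1+z)^n\,z^{-t\log\gamma_2(A)}.$$

**Proof.** Let $r=\operatorname{rank}(A)$, and let $B$ be a nonsingular $r\times r$ submatrix. Write $B=ZC$, where $Z_{x,S}=x_S$ and the columns of $C$ hold the coefficients of the corresponding phases. The Cauchy–Binet formula gives
$$\det B=\sum_{\mathcal S}\det Z_{\mathcal S}\det C_{\mathcal S},$$
summed over families $\mathcal S$ of $r$ distinct subsets of $[n]$.

By Lemma 3.1, the term of $\mathcal S$ is divisible by $2^{\nu(\mathcal S)}$, where $\nu(\mathcal S)=\sum_{S\in\mathcal S}\lceil|S|/t\rceil$. Choose $\mathcal S$ to minimize $\nu$. Then $\det B$ is a nonzero multiple of $2^{\nu(\mathcal S)}$, so $\nu(\mathcal S)\le r\log\gamma_2(A)$ by Lemma 2.1. The sets in $\mathcal S$ therefore have average size at most $t\log\gamma_2(A)$. By convexity,
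$$r\,z^{t\log\gamma_2(A)}\le\sum_{S\in\mathcal S}z^{|S|}\le(1+z)^n.\qquad∎$$

### 3.2. Rank over finite fields

A matrix of rank $k$ over $\mathbb F_2$ can have real rank exponential in $k$. We show that this requires a large $\gamma_2$.

**Theorem 3.3.** *Let $A$ be a sign matrix with $w=\log\gamma_2(A)>0$, and let $k$ be the rank of $(J-A)/2$ over $\mathbb F_2$. Then $\operatorname{rank}(A)\le(ek/w)^w$.*

**Proof.** There are $x_i,y_j\in\mathbb F_2^k$ with $a_{ij}=(-1)^{\langle x_i,y_j\rangle}$, so Lemma 3.2 applies with $t=1$ and $n=k$. Taking $z=1$ gives $\operatorname{rank}(A)\le2^k$, and hence $w\le k/2$ by (1). Now take $z=w/k$. ∎

For odd primes we replace Lemma 3.1 by a modulus-amplifying polynomial, as in [1].

**Theorem 3.4.** *If a sign matrix $A$ has rank $k$ modulo an odd prime $p$, then*
$$\operatorname{rank}(A)<2(k+1)^{1+4\log_p\gamma_2(A)}.$$

**Proof.** Put $j=\lfloor2\log_p\gamma_2(A)\rfloor+1$. The monic polynomials $(u-1)^j$ and $(u+1)^j$ generate the unit ideal over $\mathbb Z/p^j$. By the Chinese remainder theorem, some integer polynomial $F$ of degree less than $2j$ satisfies $F(u)\equiv\pm1\pmod{p^j}$ whenever $u\equiv\pm1\pmod p$, with matching signs.

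Write $A\equiv XY\pmod p$, where $X,Y$ are integer matrices and $X$ has $k$ columns. Applying $F$ to the entries of $XY$ gives an integer matrix congruent to $A$ modulo $p^j$. Its real rank is at most $K=(k+1)^{2j-1}$.

Let $B$ be a nonsingular submatrix of order $r=\operatorname{rank}(A)$, and suppose that $r\ge2K$. We have $B=M+p^jE$ with $M,E$ integral and $\operatorname{rank}(M)\le K$. Expand $\det B$ by linearity in each column. Terms with more than $K$ columns from $M$ vanish, so $p^{j(r-K)}$ divides $\det B$. Lemma 2.1 now gives $p^{j/2}\le\gamma_2(A)$, contrary to the choice of $j$. ∎

## 4. Rank and $\gamma_2$

### 4.1. XOR matrices

We begin with a special case, where the argument is shorter and the constant is better. The matrix $(f(x+y))$ has rank $\|\hat f\|_0$, the number of nonzero Fourier coefficients of $f$. Its $\gamma_2$ norm is $\|\hat f\|_1$. The proof below combines McEliece's theorem with the hashing of Fourier coefficients from [7].

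**Theorem 4.1.** *Every phase $f$ of degree at most $t$ satisfies $\|\hat f\|_0\le\|\hat f\|_1^{\,t}$.*

**Proof.** Let $r=\|\hat f\|_0$ and $\ell=\lceil\log r\rceil$, and fix $\alpha$ with $\hat f(\alpha)\ne0$. Since $(r-1)2^{-\ell}<1$, a union bound gives a linear map $L:\mathbb F_2^n\to\mathbb F_2^\ell$ with $L\beta\ne L\alpha$ for every other $\beta$ in the support of $\hat f$. Then
$$2^\ell\hat f(\alpha)=\sum_{u\in\mathbb F_2^\ell}f(L^{\mathsf T}u)(-1)^{\langle L\alpha,u\rangle}.$$

The summand is a phase of degree at most $t$. If its expansion is $\sum c_Su_S$, then the sum equals $\sum c_S2^{\ell-|S|}$. By Lemma 3.1 this is divisible by $2^{\lceil\ell/t\rceil}$. Hence $|\hat f(\alpha)|\ge2^{\ell/t-\ell}\ge r^{1/t}/(2r)$, and summing over $\alpha$ gives $\|\hat f\|_1\ge r^{1/t}/2$.

To remove the factor 2, apply this inequality to $f(x^{(1)})\cdots f(x^{(N)})$, take $N$-th roots and let $N\to\infty$. ∎

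### 4.2. The general case

**Theorem 4.2.** *If $A$ has degree at most $t$, then $\operatorname{rank}(A)\le\gamma_2(A)^{7t}$.*

Let $r=\operatorname{rank}(A)$ and $\gamma=\gamma_2(A)$. Keep only $r$ independent columns, which does not increase $\gamma_2$. For $c\in\mathbb Z^r$ we regard $Ac$ as a function on $\mathbb F_2^n$.

We want to restrict $A$ to an affine subspace of small dimension, retain much of the rank, and apply Lemma 3.2. The difficulty is that the independence of the columns might be witnessed only by very rare rows. A second use of divisibility excludes this.

**Claim 4.3.** *There is a set $\mathcal C\subseteq\{0,1\}^r$ with $|\mathcal C|\ge2^{r/2}$ such that, for distinct $c,c'\in\mathcal C$, the functions $Ac$ and $Ac'$ differ on at least a $\gamma^{-2t}$ fraction of $\mathbb F_2^n$.*

**Proof.** Let $B$ consist of $r$ independent rows of $A$. Write its Smith normal form as $B=U\operatorname{diag}(s_1,\dots,s_r)V$, with $U,V$ invertible over $\mathbb Z$. Put
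$$v=\lfloor2\log\gamma\rfloor,\qquad I=\{i:2^{v+1}\nmid s_i\}.$$
By Lemma 2.1, $2^{(v+1)(r-|I|)}\le|\det B|\le\gamma^r$. Hence $|I|\ge r/2$.

Since $V$ is invertible modulo 2, the map $c\mapsto((Vc)_i\bmod2)_{i\in I}$ takes $\{0,1\}^r$ onto $\mathbb F_2^I$. Let $\mathcal C$ contain one preimage of each point. If $b=c-c'$ for distinct $c,c'\in\mathcal C$, then $(Vb)_i$ is odd for some $i\in I$. So $Bb$ is nonzero modulo $2^{v+1}$, and therefore so is $g=Ab$.

Expand $g=\sum g_Sx_S$, and choose a maximal $S$ with $g_S\not\equiv0\pmod{2^{v+1}}$. Lemma 3.1 gives $|S|\le tv$. However we fix the variables outside $S$, the coefficient of $x_S$ remains congruent to $g_S$. Thus each of the resulting subcubes contains a point where $g\ne0$, and
$$\Pr(g\ne0)\ge2^{-|S|}\ge2^{-tv}\ge\gamma^{-2t}.\qquad∎$$

There are exponentially many differences $c-c'$, and a random affine subspace supplies only pairwise independent points. A union bound is therefore too costly. We control all the differences at once through the Gram matrix.

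**Claim 4.4.** *If $2^\ell>r^4\gamma^{4t}$, there is an affine map $\varphi:\mathbb F_2^\ell\to\mathbb F_2^n$ for which the functions $(Ac)\circ\varphi$, $c\in\mathcal C$, are distinct.*

**Proof.** Let $a_x\in\{\pm1\}^r$ be the row of $x$, and set
$$G=\mathbb E_x\,a_xa_x^{\mathsf T},\qquad G_\varphi=\mathbb E_u\,a_{\varphi(u)}a_{\varphi(u)}^{\mathsf T}.$$
For a uniformly random affine map, the points $\varphi(u)$ are uniform and pairwise independent. So $G_\varphi$ has mean $G$, and each of its entries has variance at most $2^{-\ell}$. Fix $\varphi$ such that the Frobenius norm of $G_\varphi-G$ is at most $r2^{-\ell/2}$.

Let $b=c-c'$ for distinct $c,c'\in\mathcal C$. The function $Ab$ is integer-valued, so Claim 4.3 gives $b^{\mathsf T}Gb=\mathbb E_x(Ab)(x)^2\ge\gamma^{-2t}$. Since $\|b\|^2\le r$,
$$\mathbb E_u(Ab)(\varphi(u))^2=b^{\mathsf T}G_\varphi b\ge\gamma^{-2t}-r^22^{-\ell/2}>0.\qquad∎$$

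**Proof of Theorem 4.2.** Choose $\ell$ with $r^4\gamma^{4t}<2^\ell\le2r^4\gamma^{4t}$, and take $\varphi$ from Claim 4.4. Let $A'$ have the rows $a_{\varphi(u)}$, $u\in\mathbb F_2^\ell$, and let $\rho$ be its rank.

A vector in the column space of $A'$ is determined by $\rho$ fixed coordinates. The vectors $A'c$, $c\in\mathcal C$, are distinct and have integer entries in $[-r,r]$. Hence $2^{r/2}\le(2r+1)^\rho$.

On the other hand, the columns of $A'$ are phases of degree at most $t$ in $\ell$ variables, and $\gamma_2(A')\le\gamma$. Apply Lemma 3.2 with $z=1/32$. Since $(33/32)^{20}<2$,
$$\frac r{2\log(2r+1)}\le\rho\le2^{\ell/20}\gamma^{5t}\le(2r^4\gamma^{4t})^{1/20}\gamma^{5t}.$$
It follows that
$$r^{4/5}\le4\log(2r+1)\,\gamma^{26t/5}.\tag{2}$$

Inequality (2) holds for every matrix of degree at most $t$. In particular it holds for $A^{\otimes N}$, which has rank $r^N$ and $\gamma_2$ norm at most $\gamma^N$. Taking $N$-th roots and letting $N\to\infty$ gives $r\le\gamma^{13t/2}\le\gamma^{7t}$. ∎

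## 5. Relations with Margin Complexity and Sign Rank

We need the following theorem of Forster.

**Theorem 5.1 ([6]).** *Let $m\ge d$, and suppose that every $d$ of the vectors $u_1,\dots,u_m\in\mathbb R^d$ are linearly independent. Then there is an invertible $T$ such that the unit vectors $u_i'=Tu_i/\|Tu_i\|$ satisfy $\frac1m\sum_iu_i'u_i'^{\mathsf T}=\frac1dI$.*

**Lemma 5.2.** *Let $D=\min\{d(A),mc(A)\}$. There is a real matrix $M$ with $\gamma_2(M)\le1$ such that $\mathbb E_x\,a_{xy}m_{xy}\ge1/D$ for every column $y$.*

**Proof.** We take $m_{xy}=\langle u_x,v_y\rangle$ for a suitable realization. If $D=mc(A)$, a realization of optimal margin will do.

If $D=d(A)$, start with a realization in $\mathbb R^D$ and perturb the $u_x$ into general position. Apply the map $T$ of Theorem 5.1 to the $u_x$, apply its inverse transpose to the $v_y$, and normalize. The signs are unchanged, and now
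$$\mathbb E_x|\langle u_x,v_y\rangle|\ge\mathbb E_x\langle u_x,v_y\rangle^2=1/D.\qquad∎$$

Bogdanov and Viola [4] observed that a biased polynomial can be recovered from an average of its derivatives. We use a matrix version of this observation, with $M$ supplying the bias.

**Theorem 5.3.** *If $A$ has degree at most $t\ge0$, then $\gamma_2(A)\le\min\{d(A),mc(A)\}^{2^t-1}$.*

**Proof.** We use induction on $t$. For $t=0$ the columns are constant and $\gamma_2(A)=1$.

For $t\ge1$, take $D$ and $M$ from Lemma 5.2 and put $\mu_y=\mathbb E_x\,a_{xy}m_{xy}$. If $h$ is uniform then so is $x+h$. Therefore
$$\mu_y\,a_{xy}=\mathbb E_h\,(A_h)_{xy}\,m_{x+h,y}.$$
For each $h$, the matrix on the right is the entrywise product of $A_h$ with a row permutation of $M$. Its $\gamma_2$ norm is at most $\gamma_2(A_h)$. By induction and Section 2.2, this is at most $(D^2)^{2^{t-1}-1}$.

The average over $h$ obeys the same bound, since $\gamma_2$ is a norm. Dividing each column $y$ by $\mu_y\ge1/D$ multiplies $\gamma_2$ by at most $D$. Hence $\gamma_2(A)\le D\cdot D^{2^t-2}$. ∎

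Theorems 4.2 and 5.3, together with (1), answer our question for matrices of bounded degree.

**Corollary 5.4.** *If $A$ has degree at most $t$ and rank $r$, then each of $\gamma_2(A)$, $mc(A)$ and $d(A)$ lies between $r^{1/(7t2^t)}$ and $r$.*

In the language of learning theory, consider any class of polynomials of degree at most $t$ over $\mathbb F_2$. If it embeds in half-spaces with dimension $D$, or with margin $1/D$, then the concepts themselves span a real space of dimension at most $D^{7t2^t}$.

## 6. Communication Complexity

Alice holds a row $x$, Bob holds a column $f$, and they wish to compute $f(x)$.

A matrix of rank $r$ has columns $g_1,\dots,g_r$ such that every column equals $\sum c_ig_i$ with all $|c_i|\le1$. To see this, choose columns that span a parallelepiped of maximal volume and use Cramer's rule. We call such columns a *maximal basis*.

### 6.1. The log-rank conjecture

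We bound the number of distinct columns, adapting the way Kaufman, Lovett and Porat [9] count Reed–Muller codewords by their derivatives.

**Theorem 6.1.** *For $r\ge2$, a matrix of degree at most $t$ and rank at most $r$ has at most $2^{O_t(\log^tr)}$ distinct columns. Its deterministic communication complexity is therefore $O_t(\log^tr)$.*

**Proof.** Let $N_t(r)$ be the largest possible number of distinct columns, so that $N_0(r)=2$. Let $t\ge1$ and fix a maximal basis. For each column $f$ we have $1=\sum c_i\,\mathbb E fg_i$. Hence $\mathbb Efg\ge1/r$ for some $g=\pm g_i$.

Let $\ell=\lceil2\log r\rceil+t+4$. Choose $h_1,\dots,h_\ell$ uniformly and independently, and put $h_S=\sum_{i\in S}h_i$. For fixed $x$, the points $x+h_S$ with $S\ne\emptyset$ are uniform and pairwise independent. By Chebyshev's inequality, the identity
$$f(x)=\operatorname{sign}\sum_{S\ne\emptyset}f_{h_S}(x)\,g(x+h_S)\tag{3}$$
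fails with probability at most $r^2/(2^\ell-1)\le2^{-t-3}$.

Call $f$ *good* if (3) fails on at most a $2^{-t-2}$ fraction of the points. By Markov's inequality, some choice of $h_1,\dots,h_\ell$ makes at least half of the distinct columns good.

Each $f_{h_S}$ is a product of translates of $f_{h_1},\dots,f_{h_\ell}$. These $\ell$ derivatives and $g$ thus determine the right side of (3). Two good columns with the same data differ on at most a $2^{-t-1}$ fraction of the points, so they are equal. Since $f_{h_i}$ is a column of $A_{h_i}$,
$$N_t(r)\le4r\,N_{t-1}(r^2)^\ell.$$
The bound follows by induction. For the protocol, Bob names his column. ∎

The exponent $t$ in the count is optimal, as shown by all phases of degree at most $t$ in $\lfloor\log r\rfloor$ variables.

For a phase $f$ of degree $t\ge2$, apply the theorem to the matrix $(f(x)f(x+y))$, which has degree at most $t-1$. With Theorem 4.1, it shows that $f$ depends on $O_t(\log^{t-1}\|\hat f\|_1)$ linear forms. The exponent in [15, Corollary 6] is $t^2$.

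### 6.2. Quantum and unbounded-error protocols

Let $Q(A)$ be the quantum communication complexity with shared randomness and error $1/3$, and let $u(A)$ be the unbounded-error complexity. It is known that $u(A)=\log d(A)+O(1)$ [14], and that $Q(A)\ge\Omega(\log mc(A))-O(1)$ even with shared entanglement [11]. Both complexities are at least 1 when the rank is at least 2.

The protocol below follows Zhang's degree reduction for XOR matrices [17]. A sampled Gram matrix takes the place of his Fourier transform.

**Theorem 6.2.** *If $A$ has degree at most $t$ and rank $r\ge2$, then $Q(A)=O(2^t\log r)$. Consequently $Q(A)$ and $u(A)$ are both $\Theta_t(\log r)$.*

**Proof.** The second statement follows from the first and Corollary 5.4.

Consider a matrix of rank $\rho$. We describe a round of $O(\log(2t\rho))$ qubits, after which both players know a vector $h$, and Alice knows $f(x+h)$ with error probability at most $1/(3t)$. Since $f(x)=f(x+h)f_h(x)$, the players can then continue with the matrix of derivatives, whose rank is at most $\rho^2$. After $t$ rounds Bob's column is constant, and he sends its value. The total cost is $O(2^t\log r)$.

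Let $g_1,\dots,g_\rho$ be a maximal basis, with Gram matrix $G=(\mathbb E g_ig_j)$. Bob writes $f=\sum c_ig_i$, where $\|c\|^2\le\rho$, and forms the unit vector $\psi=G^{1/2}c$.

The players share $m=9t^2\rho^4$ fresh random vectors $h_1,\dots,h_m$. Alice forms the $m\times\rho$ matrix $F_{ji}=g_i(x+h_j)/\sqrt m$. Its polar decomposition is $F=W\tilde G^{1/2}$, where $\tilde G=F^{\mathsf T}F$ and $W$ is an isometry. The matrix $\tilde G$ has mean $G$, and each entry has variance at most $1/m$. In operator norm, $\|G^{1/2}-\tilde G^{1/2}\|^2\le\|G-\tilde G\|$ by [2, Theorem X.1.1]. Therefore
$$\mathbb E\|W\psi-Fc\|^2\le\rho\,\mathbb E\|G-\tilde G\|\le\rho^2/\sqrt m=1/(3t).\tag{4}$$

Bob sends $(|0\rangle|e_1\rangle+|1\rangle|\psi\rangle)/\sqrt2$. On the branch $|1\rangle$ Alice applies $W$. On the branch $|0\rangle$ she applies an isometry taking $e_1$ to the uniform unit vector in $\mathbb R^m$. If $W\psi$ were equal to $Fc$, her state would be
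$$\frac1{\sqrt m}\sum_{j=1}^m\frac{|0\rangle+f(x+h_j)|1\rangle}{\sqrt2}\,|j\rangle .$$

She measures $j$, and measures the first qubit in the basis $(|0\rangle\pm|1\rangle)/\sqrt2$. On the displayed state this gives $f(x+h_j)$ without error. On the actual state the error probability is at most the squared distance between the two states, and (4) bounds its expectation by $1/(3t)$. Finally she sends $j$ to Bob. ∎

## 7. Specific Examples

### 7.1. The dependence on the degree

Every sign matrix with at most $2^t$ rows has degree at most $t$. For $t\ge2$, the matrix $2I-J$ of order $2^t$ is an XOR matrix with rank $2^t$ and $\gamma_2\le3$. So the exponents in Theorems 4.1 and 4.2 cannot be smaller than $t/\log3$, and both theorems are optimal up to a constant factor in the exponent. For $t=2$, inequality (1) shows that Theorem 4.1 is always an equality.

The last row of Table 1 shows in the same way that the exponent in Theorem 5.3 must be $\Omega(t)$. Here our upper and lower bounds do not match.

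### 7.2. Hamming balls

Index the rows and columns by the subsets of $[k]$ of size at most $j$, and let
$$a_{ST}=(-1)^{|S\cap T|}=\sum_{R\subseteq S\cap T}(-2)^{|R|}.$$
The rank of $(J-A)/2$ over $\mathbb F_2$ is at most $k$. The displayed formula says that $A=Z\Lambda Z^{\mathsf T}$, where $Z$ is the unitriangular inclusion matrix and $\Lambda=\operatorname{diag}((-2)^{|R|})$. Thus $A$ is nonsingular, and its rank is at least $(k/j)^j$. Splitting $\Lambda$ evenly between the two factors gives
$$\gamma_2(A)\le\max_S\sum_{R\subseteq S}2^{|R|}=3^j.$$

Taking $j=\lfloor w/\log3\rfloor$ and comparing with Theorem 3.3, we obtain the following.

**Corollary 7.1.** *Let $\log3\le w\le k/2$. Among the sign matrices with $\gamma_2(A)\le2^w$ for which $(J-A)/2$ has rank at most $k$ over $\mathbb F_2$, the largest real rank is $(k/w)^{\Theta(w)}$.*

## 8. Other problems

Several questions remain open.

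- Can the exponent $2^t-1$ in Theorem 5.3 be replaced by a polynomial in $t$?
- For matrices of rank $k$ over $\mathbb F_2$ we have bounded only the first gap in Table 1. Is $\log\operatorname{rank}(A)$ bounded by a polynomial in $\log k$ and $\log mc(A)$?
- The best exponent in Theorem 4.1 lies between $t/\log3$ and $t$. What is it for large $t$?
- Is the deterministic communication complexity in fixed degree $O(\log\operatorname{rank}(A))$?
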